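# MIXED TYPE SYMMETRIC DUALITY FOR MULTIOBJECTIVE VARIATIONAL PROBLEMS: STRICT CONCAVITY AND A CHANGE OF WEIGHTS IN PLACE OF LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong duality theorem of Husain and Mattoo for mixed type multiobjective variational problems with support functions assumes definite second variations and linearly independent Euler expressions. We show that neither assumption is needed if the kernels are continuously differentiable and convex-concave, and their sum is strictly concave in the second arc and its derivative. Every properly efficient primal solution then solves the dual problem with a suitable fixed positive weight vector, and the objective vectors agree. This weight vector may have to differ from the primal one. Arcs are Lipschitz, the constraints are read in weak form, and the orthants may be replaced by closed convex cones. The result follows from a local theorem which also contains the earlier theorem when the strengthened Legendre condition holds. Converse and self duality theorems are deduced. An example shows that the corresponding statement for static programs is false.

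**Keywords:** Efficiency, proper efficiency, mixed type symmetric duality, self duality, variational problems, support functions, natural boundary values.

**MSC:** 90C29, 90C46, 49N15.

## 1. INTRODUCTION

Symmetric duality began with Dorn [4] and with Dantzig, Eisenberg and Cottle [2], whose strong duality theorem requires a definite Hessian at the primal solution. Mond and Weir [14] proposed a second pair of programs, suited to pseudoconvex-pseudoconcave kernels. For one objective and finitely many variables, Stoer [18] and Mangasarian and Ponstein [11] used strict concavity in place of the Hessian, and Rockafellar [15] developed the subject through conjugate saddle functions.

Mond and Hanson [13] carried symmetric duality over to the calculus of variations. Duality for multiobjective variational problems was studied by Bector and Husain [1], and its symmetric form by Gulati, Husain and Ahmed [6]. Husain and Mattoo [9] combined the Wolfe and Mond-Weir pairs with support functions in one mixed pair. Their strong duality theorem [9, Theorem 2], the closest predecessor of our result, has three hypotheses. Conditions (C₁) and (C₂) make the second variations definite. Condition (C₃) asks that the Euler expressions of the Mond-Weir part be linearly independent. This last condition excludes every solution whose Mond-Weir arc is positive inside the interval, even when there is only one objective (see Section 6).

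Later papers treat cone constraints [12], second order models [16] and second order fractional models [10]. In a static higher order model, Debnath, Gupta and Ahmad [3] removed one hypothesis from a strong duality theorem. We know of no strong duality theorem for the multiobjective mixed variational pair that dispenses with both second derivatives and linear independence.

The aim of this paper is to prove such a theorem for first order models over closed convex cones. For convex-concave $C^1$ kernels with strictly concave sum, strong duality holds at every properly efficient solution, once the dual is allowed its own weight vector (Corollary 1). This is a consequence of Theorem 2, which assumes a local strictness condition and identifies the only possible obstruction to dual feasibility: the sign of the Mond-Weir arc. For concave kernels the obstruction can occur in static programs, but we show that it cannot occur in variational problems.

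As in [9], efficiency in the dual refers to a fixed weight vector. Our local condition includes a requirement of Legendre type that is not stated in [9]; Example 3 shows that it cannot be omitted. In place of the Fritz John conditions, the proof constructs feasible competitors, using Brouwer's theorem to adjust the weights.

## 2. NOTATIONS AND PRELIMINARIES

For vectors, $\leqq$ and $<$ are understood componentwise, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. Put
$$\Lambda=\{\lambda\in\mathbb R^p:\lambda\geqq0,\ e^T\lambda=1\},\qquad \Lambda^+=\{\lambda\in\Lambda:\lambda>0\}.$$

Let $I=[a,b]$ and $D=d/dt$. Let $X$ and $Y$ be the spaces of Lipschitz arcs from $I$ to $\mathbb R^n$ and $\mathbb R^m$ that vanish at $a$ and $b$, with norm $\|y\|=\|\dot y\|_\infty$. Split the coordinates as $x=(x^1,x^2)$ and $y=(y^1,y^2)$. The first block is the Wolfe part and the second is the Mond-Weir part. Either may be absent.

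Let $P=P^1\times P^2\subset\mathbb R^n$ and $Q=Q^1\times Q^2\subset\mathbb R^m$ be closed convex cones. Write $X_+$ and $Y_+$ for the arcs with values in $P$ and $Q$. A star denotes the dual cone.

Let $Y^\#$ be the space of functionals $\langle\ell,\eta\rangle=\int_I\Pi^T\dot\eta\,dt$ on $Y$ with $\Pi\in L^\infty$. A bounded measurable function $z$ is identified with the element $\eta\mapsto\int_Iz^T\eta\,dt$ of $Y^\#$. We write $\ell=\ell^1+\ell^2$, where $\langle\ell^1,\eta\rangle=\langle\ell,(\eta^1,0)\rangle$. The inequality $\ell\leqq0$ means that $\langle\ell,\eta\rangle\le0$ for all $\eta\in Y_+$. It holds exactly when $\ell^1\leqq0$ and $\ell^2\leqq0$. The same conventions apply to $X$.

The kernels $k^i(t,x,\dot x,y,\dot y)$, $i=1,\dots,p$, are of class $C^1$ throughout. The functionals
$$F^i(x,y)=\int_Ik^i(t,x,\dot x,y,\dot y)\,dt$$
are then $C^1$ on $X\times Y$, and
$$\langle F^i_y,\eta\rangle=\int_I(\eta^Tk^i_y+\dot\eta^Tk^i_{\dot y})\,dt .$$
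Thus $F^i_y$ is the weak form of the Euler expression $k^i_y-Dk^i_{\dot y}$. Put $F=(F^1,\dots,F^p)$.

**Definition 1. (Support function):** For a nonempty compact convex set $C$, let $s(x|C)=\max\{x^T\omega:\omega\in C\}$.

Fix such sets $C_i\subset\mathbb R^n$ and $K_i\subset\mathbb R^m$. Let $\mathcal C_i$ and $\mathcal K_i$ be the sets of measurable functions on $I$ with values in them. These sets are convex and weakly compact in $L^2$. Choosing at each $t$ the maximizer of least norm gives
$$S_i(x):=\int_Is(x(t)|C_i)\,dt=\max_{\omega\in\mathcal C_i}\langle\omega,x\rangle,\qquad T_i(y):=\int_Is(y(t)|K_i)\,dt=\max_{z\in\mathcal K_i}\langle z,y\rangle .$$
Put $\Phi(x,y)=F(x,y)+S(x)-T(y)$.

**Definition 2. (Efficiency):** In a minimization problem, a feasible point with objective vector $\bar H$ is *weakly efficient* if no feasible point has $H<\bar H$. It is *efficient* if no feasible point has $H\leqq\bar H$ and $H\ne\bar H$. It is *properly efficient* if there is $M>0$ such that, whenever a feasible point has $H^i<\bar H^i$, some index $l$ satisfies $\bar H^i-H^i\le M(H^l-\bar H^l)$.

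A minimizer of $\tau^TH$ is weakly efficient if $\tau\in\Lambda$, and properly efficient if $\tau\in\Lambda^+$ (Geoffrion [5]).

**Definition 3. (Regular triple):** Let $(\bar x,\bar y,\bar\lambda)\in X\times Y\times\Lambda^+$. Let $\Gamma$ be the closure of the set of points $(t,\bar x(t),\dot{\bar x}(t),\bar y(t),\dot{\bar y}(t))$ at which the derivatives exist; it is compact. The triple is *regular* if there are $\kappa\in\{1,-1\}$ and $0<\delta<\min_i\bar\lambda_i$ with the following properties.

(R₁): The functional $\kappa\mu^TF(x,\cdot)$ is strictly concave on $\mathcal B=\{y\in Y:\|y-\bar y\|\le\delta\}$ whenever $\|x-\bar x\|\le\delta$, $\mu\in\mathbb R^p$ and $|\mu-\bar\lambda|\le\delta$.

(R₂): For $(t,x,\dot x,y,\dot y)\in\Gamma$ and $0<|w|\le\delta$,
$$\kappa\,w^T\big[\bar\lambda^Tk_{\dot y}(t,x,\dot x,y,\dot y+w)-\bar\lambda^Tk_{\dot y}(t,x,\dot x,y,\dot y)\big]<0 .$$

We also use a condition on the kernels alone.

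(K): Each $k^i$ is concave in $(y,\dot y)$, the sum $\sum_ik^i$ is strictly concave in $\dot y$, and $\sum_iF^i(x,\cdot)$ is strictly concave on $Y$ for every $x$.

For example, (K) holds if each $k^i$ is concave in $(y,\dot y)$ and the sum is strictly concave in $(y,\dot y)$.

**Lemma 1.** (a) Under (K), every triple is regular.

(b) Let the kernels be $C^2$ and let $\kappa\in\{1,-1\}$. Suppose that the second variation $\Theta$ of $\kappa\bar\lambda^TF(\bar x,\cdot)$ at $\bar y$ is negative on $Y\setminus\{0\}$. Suppose also that $\kappa\bar\lambda^Tk_{\dot y\dot y}$ is negative definite on $\Gamma$ (the strengthened Legendre condition). Then $(\bar x,\bar y,\bar\lambda)$ is regular.

**Proof:** (a) Take $\kappa=1$. For $\mu>0$, write $\mu^Tk=c\sum_ik^i+\sum_i(\mu_i-c)k^i$ with $c=\min_i\mu_i$. Both conditions follow.

(b) We use the classical argument for Legendre forms [8]. By density, $\Theta\le0$ on the Sobolev space $W^{1,2}_0$. Suppose that $\|\dot\eta_j\|_2=1$ and $\Theta(\eta_j)\to0$. We may assume that $\eta_j\to\eta$ weakly, and hence uniformly. The leading term of $\Theta$ is weakly upper semicontinuous and the other terms converge, so $\Theta(\eta)=0$. Also $\eta\ne0$, since otherwise the Legendre condition would give $\limsup\Theta(\eta_j)<0$.

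Thus $\eta$ maximizes $\Theta$ and satisfies the integrated Jacobi equation. This equation and the Legendre condition make $\dot\eta$ bounded. Hence $\eta\in Y$, a contradiction.

Therefore $\Theta(\eta)\le-c\|\dot\eta\|_2^2$ for some $c>0$. By uniform continuity of the second derivatives, this estimate holds with $c/2$ at all $(x,y,\mu)$ near $(\bar x,\bar y,\bar\lambda)$. This gives (R₁), and the Legendre condition gives (R₂). ∎

## 3. STATEMENT OF THE PROBLEMS

**(Mix SP):** Minimize $H=(H^1,\dots,H^p)$, where
$$H^i=F^i(x,y)+S_i(x)-\langle z_i,y\rangle-\langle r^1,y\rangle,$$
subject to
$$r:=\sum_{i=1}^p\lambda_i\big(F^i_y(x,y)-z_i\big)\leqq0,\tag{1}$$
$$\langle r^2,y\rangle\ge0,\tag{2}$$
$$x\in X_+,\quad y\in Y,\quad z_i\in\mathcal K_i,\quad\lambda\in\Lambda^+.\tag{3}$$

**(Mix SD):** Maximize $G=(G^1,\dots,G^p)$, where
$$G^i=F^i(u,v)-T_i(v)+\langle\omega_i,u\rangle-\langle q^1,u\rangle,$$
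subject to
$$q:=\sum_{i=1}^p\lambda_i\big(F^i_x(u,v)+\omega_i\big)\geqq0,\tag{4}$$
$$\langle q^2,u\rangle\le0,\tag{5}$$
$$u\in X,\quad v\in Y_+,\quad\omega_i\in\mathcal C_i,\quad\lambda\in\Lambda^+.\tag{6}$$

For $\tau\in\Lambda$, we write (Mix SP)$_\tau$ and (Mix SD)$_\tau$ for the problems in which the condition $\lambda\in\Lambda^+$ is replaced by $\lambda=\tau$.

The pair of [9] arises when $P$ and $Q$ are the nonnegative orthants, $C_i=C_i^1\times C_i^2$, $K_i=K_i^1\times K_i^2$, and
$$k^i=f^i(t,x^1,\dot x^1,y^1,\dot y^1)+g^i(t,x^2,\dot x^2,y^2,\dot y^2).\tag{7}$$
The sign of $T_i$ and the weighted sum in (5) are those used in the proofs of [9]. For $C^2$ kernels and arcs, (1) and (4) are the pointwise inequalities of that paper, holding almost everywhere.

## 4. MIXED TYPE MULTIOBJECTIVE SYMMETRIC DUALITY

The first theorem is essentially [9, Theorem 1]. We include the proof because its two halves are needed later.

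**Theorem 1. (Weak Duality):** Let $\lambda\in\Lambda$ satisfy one of the following conditions.

(H₁): $\lambda^TF$ is convex in $x$ and concave in $y$.

(H₂): The kernels have the form (7), and $\int_I\lambda^Tf\,dt$ is convex in $x^1$ and concave in $y^1$. Moreover, for all $\omega_i\in\mathcal C_i$ and $z_i\in\mathcal K_i$, the functional $\int_I\lambda^Tg\,dt+\sum_i\lambda_i\langle\omega_i^2,x\rangle$ is pseudoconvex in $x^2$, and $\int_I\lambda^Tg\,dt-\sum_i\lambda_i\langle z_i^2,y\rangle$ is pseudoconcave in $y^2$.

Then $\lambda^TG\le\lambda^TH$ for all feasible points of (Mix SD)$_\lambda$ and (Mix SP)$_\lambda$.

**Proof:** Let $(x,y,z,\lambda)$ be primal feasible and let $v\in Y_+$. The functional $\varphi=\lambda^TF(x,\cdot)-\sum_i\lambda_i\langle z_i,\cdot\rangle$ has derivative $r$ at $y$. By (1) and (2),
$$\langle r^1,v-y\rangle\le-\langle r^1,y\rangle,\qquad\langle r^2,v-y\rangle\le0 .$$
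Hence $\varphi(v)\le\varphi(y)-\langle r^1,y\rangle$; under (H₂) this is obtained block by block. Since $\langle z_i,v\rangle\le T_i(v)$, we obtain the first of the inequalities
$$\lambda^T\Phi(x,v)\le\lambda^TH\quad(v\in Y_+),\qquad\lambda^TG\le\lambda^T\Phi(x,v)\quad(x\in X_+).\tag{8}$$
The second holds for every dual feasible $(u,v,\omega,\lambda)$ by the symmetric argument. ∎

Let $(\bar x,\bar y,\bar z,\bar\lambda)$ be feasible for (Mix SP), with objective vector $\bar H$ and with $r=\bar r$ in (1). Define
$$A_i=F^i_y(\bar x,\bar y)-\bar z_i-\bar r^1\in Y^\#,\qquad\text{so that}\qquad\sum_i\bar\lambda_iA_i=\bar r^2.\tag{9}$$

**Theorem 2. (Strong Duality):** Let $(\bar x,\bar y,\bar z,\bar\lambda)$ be an efficient solution of (Mix SP), and let $(\bar x,\bar y,\bar\lambda)$ be regular. Assume at least one of the following conditions.

(B₀): $\bar y^2(t)\in Q^2$ for all $t\in I$.

(B₁): No convex combination of $A_1,\dots,A_p$ is zero.

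(B₂): Each $F^i(\bar x,\cdot)$ is concave near $\bar y$.

Then there are $\tau\in\Lambda$ and $\bar\omega_i\in\mathcal C_i$ with the following properties.

(a) The point $(\bar x,\bar y,\bar z,\tau)$ is feasible for (Mix SP)$_\tau$ with objective vector $\bar H$, and $(\bar x,\bar y,\bar\omega,\tau)$ is feasible for (Mix SD)$_\tau$.

(b) The dual objective vector $\bar G$ satisfies $\bar G^i=\bar H^i$ whenever $\tau_i>0$. Under (B₂), $\bar G=\bar H$.

(c) If the given solution is properly efficient, then $\tau>0$. If every $\nu\in\mathbb R^p$ with $\sum_i\nu_iA_i=0$ is a multiple of $\bar\lambda$, then $\tau=\bar\lambda$.

(d) If (H₁) or (H₂) holds for $\lambda=\tau$, then $(\bar x,\bar y,\bar\omega,\tau)$ is weakly efficient for (Mix SD)$_\tau$. It is properly efficient if also $\tau>0$.

Condition (B₀) is necessary for (a), by (6). Thus at a regular efficient solution it is necessary and sufficient for (a), and each of (B₁) and (B₂) implies it.

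The proof needs two lemmas, in which only feasibility and regularity are assumed. For $d\in Y$, let $Ad\in\mathbb R^p$ have components $\langle A_i,d\rangle$. Define $E(y)\in\mathbb R^p$ by
$$E^i(y)=F^i(\bar x,y)-F^i(\bar x,\bar y)-\langle F^i_y(\bar x,\bar y),y-\bar y\rangle .$$
By (R₁),
$$\kappa\mu^TE(y)<0\qquad(y\in\mathcal B\setminus\{\bar y\},\ |\mu-\bar\lambda|\le\delta).\tag{10}$$

Call $\zeta=(x,z,\rho)$ a *target* if $x\in X_+$, $z_i\in\mathcal K_i$, $\rho\in Y^\#$ and $\rho\leqq0$. The targets form a convex set containing $\bar\zeta=(\bar x,\bar z,\bar r)$. Fix a target $\zeta$ and put
$$\zeta_\varepsilon=(x_\varepsilon,z_\varepsilon,\rho_\varepsilon)=\bar\zeta+\varepsilon(\zeta-\bar\zeta),$$
where $0\le\varepsilon\le1$ and $\varepsilon\|x-\bar x\|\le\delta$. For $|\mu-\bar\lambda|\le\delta$, define
$$J^i_\varepsilon(y)=F^i(x_\varepsilon,y)-\langle z_{\varepsilon,i}+\rho^1_\varepsilon,y\rangle,\qquad L_{\varepsilon,\mu}(y)=\mu^TJ_\varepsilon(y)-\langle\rho^2_\varepsilon,y\rangle .$$
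Then $J_0(y)-J_0(\bar y)=A(y-\bar y)+E(y)$, and (9) gives
$$L_{0,\mu}(y)-L_{0,\mu}(\bar y)=(\mu-\bar\lambda)^TA(y-\bar y)+\mu^TE(y).\tag{11}$$
Since $F$ is $C^1$, as $\varepsilon\to0$ and $\|y-\bar y\|\to0$ we have
$$J_\varepsilon(y)=J_0(y)+\varepsilon\alpha(\zeta)+o(\varepsilon),\tag{12}$$
where
$$\alpha_i(\zeta)=\langle F^i_x(\bar x,\bar y),x-\bar x\rangle-\langle z_i-\bar z_i+\rho^1-\bar r^1,\bar y\rangle .$$

**Lemma 2.** The functional $\kappa L_{\varepsilon,\mu}$ has a unique maximizer $y(\varepsilon,\mu)$ on $\mathcal B$. The map $(\varepsilon,\mu)\mapsto Ay(\varepsilon,\mu)$ is continuous, and $\|y(\varepsilon,\mu)-\bar y\|\to0$ as $(\varepsilon,\mu)\to(0,\bar\lambda)$.

**Proof:** The set $\mathcal B$ is convex and weakly compact in $W^{1,2}_0$. On $\mathcal B$, the functional $\kappa L_{\varepsilon,\mu}$ is strictly concave and continuous in the $W^{1,2}$ norm. It is therefore weakly upper semicontinuous, and it has a unique maximizer.

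When the parameters converge, the functionals converge uniformly on $\mathcal B$. Every weak cluster point of the maximizers then maximizes the limit functional. So $y(\varepsilon,\mu)$ is weakly continuous, and $Ay(\varepsilon,\mu)$ is continuous. By (10) and (11), $y(0,\bar\lambda)=\bar y$.

Now let $(\varepsilon_j,\mu_j)\to(0,\bar\lambda)$, $y_j=y(\varepsilon_j,\mu_j)$ and $w_j=\dot y_j-\dot{\bar y}$. We know that $y_j\to\bar y$ uniformly, and must show that $\|w_j\|_\infty\to0$. The derivative of $L_{\varepsilon,\mu}$ is
$$\eta\mapsto\int_I\Big(\mu^Tk_{\dot y}-\int_a^t\mu^Tk_y\,ds-\Pi_{\varepsilon,\mu}\Big)^T\dot\eta\,dt ,$$
where $\Pi_{\varepsilon,\mu}\in L^\infty$ represents the linear terms and is polynomial in $(\varepsilon,\mu)$. For $(\varepsilon,\mu,y)=(0,\bar\lambda,\bar y)$ the derivative vanishes, so the bracket is constant. Subtract this constant and use the uniform continuity of $k_y$ and $k_{\dot y}$ on bounded sets. The derivative of $\kappa L_{\varepsilon_j,\mu_j}$ at $y_j$ then takes the form $\int_IV_j^T\dot\eta\,dt$, where $V_j=M_j-N_j+o(1)$ in $L^\infty$ and
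$$M_j(t)=\kappa\bar\lambda^T\big[k_{\dot y}(t,\bar x,\dot{\bar x},\bar y,\dot{\bar y}+w_j)-k_{\dot y}(t,\bar x,\dot{\bar x},\bar y,\dot{\bar y})\big],$$
$$N_j(t)=\kappa\int_a^t\bar\lambda^T\big[k_y(s,\bar x,\dot{\bar x},\bar y,\dot{\bar y}+w_j)-k_y(s,\bar x,\dot{\bar x},\bar y,\dot{\bar y})\big]ds .$$
By (R₂) and compactness, there is a nondecreasing function $m_0$ on $[0,\delta]$, zero at $0$ and positive elsewhere, such that
$$M_j^Tw_j\le-m_0(|w_j|)\quad\text{a.e., for all }j.\tag{13}$$

Maximality of $y_j$ gives $\int_IV_j^Tw_j\,dt\ge0$. Also
$$\int_IN_j^Tw_j\,dt=-\int_I\dot N_j^T(y_j-\bar y)\,dt\to0 .$$
Hence $\int_Im_0(|w_j|)\,dt\to0$ by (13), so $w_j\to0$ in measure. It follows that $N_j\to0$ uniformly. Thus $V_j=M_j+o(1)$ in $L^\infty$.

By maximality again, $w_j$ maximizes $\int_IV_j^Tw\,dt$ among measurable $w$ with $|w|\le\delta$ and $\int_Iw\,dt=0$. The maximum subject to $|w|\le\delta$ and $\int_Iw\,dt=\xi$ is a concave function of $\xi\in\mathbb R^m$, finite near $0$. Let $c_j$ be a supergradient of this function at $0$. Then $w_j$ maximizes $\int_I(V_j-c_j)^Tw\,dt$ subject only to $|w|\le\delta$, that is,
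$$(V_j-c_j)^Tw_j=\delta|V_j-c_j|\quad\text{a.e.}\tag{14}$$
In particular, $V_j=c_j$ almost everywhere on the set where $|w_j|<\delta$.

Choose $s_j\to0$ such that $\{|w_j|\le s_j\}$ has positive measure. On these sets $M_j\to0$ uniformly, so $c_j\to0$. Finally, (13) and (14) give
$$m_0(|w_j|)\le\delta\,\|V_j-c_j-M_j\|_\infty\quad\text{a.e.}$$
The right side tends to zero, and therefore $\|w_j\|_\infty\to0$. ∎

The next lemma shows that the weights can be used to prescribe $A(y-\bar y)$ exactly.

**Lemma 3.** For every target $\zeta$ and every $d\in Y$, there are positive numbers $\varepsilon_j\to0$, vectors $\mu_j\to\bar\lambda$ and arcs $y_j\to\bar y$ in $Y$ such that
$$L'_{\varepsilon_j,\mu_j}(y_j)=0,\qquad A(y_j-\bar y)=\varepsilon_jAd,\qquad E(y_j)=o(\varepsilon_j).\tag{15}$$

**Proof:** Let $W=A(Y)\subset\mathbb R^p$. For $\nu\in W$ with $|\nu|\le\delta/2$, put
$$\Psi_\varepsilon(\nu)=\kappa\big[A\big(y(\varepsilon,\bar\lambda+\nu)-\bar y\big)-\varepsilon Ad\big]\in W .$$
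By Lemma 2, this is continuous in $(\varepsilon,\nu)$.

Let $\nu=Ad'\ne0$. The derivative of $L_{0,\bar\lambda+\nu}$ at $\bar y$ is $\sum_i\nu_iA_i$, which takes the value $|\nu|^2$ at $d'$. So $\bar y$ is not the maximizer. By (11) and (10), it follows that $\nu^T\Psi_0(\nu)>0$.

For each $j\ge1$, compactness gives $\varepsilon_j\in(0,1/j)$ such that $\nu^T\Psi_{\varepsilon_j}(\nu)>0$ on the sphere $|\nu|=\delta/(2j)$ of $W$. By Brouwer's theorem, $\Psi_{\varepsilon_j}$ has a zero $\nu_j$ inside this sphere. If $W=\{0\}$, take $\nu_j=0$.

Put $\mu_j=\bar\lambda+\nu_j$ and $y_j=y(\varepsilon_j,\mu_j)$. The second relation in (15) holds by construction. By Lemma 2, $y_j\to\bar y$ in $Y$. After discarding finitely many terms, $y_j$ is interior to $\mathcal B$, and the first relation follows.

By maximality, (12), (11) and the second relation,
$$0\le\kappa\big[L_{\varepsilon_j,\mu_j}(y_j)-L_{\varepsilon_j,\mu_j}(\bar y)\big]=\kappa\varepsilon_j\nu_j^TAd+\kappa\mu_j^TE(y_j)+o(\varepsilon_j).$$
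Thus $-\kappa\mu_j^TE(y_j)\le o(\varepsilon_j)$. If $E(y_j)\ne0$, apply (10) with $\mu=\mu_j+\frac\delta2\kappa E(y_j)/|E(y_j)|$. This gives
$$\tfrac\delta2|E(y_j)|\le-\kappa\mu_j^TE(y_j),$$
and the third relation follows. ∎

**Proof of Theorem 2:**

*Step 1: Competitors.* Given $\zeta$ and $d$, take the sequences of Lemma 3 and consider the points
$$\big(x_{\varepsilon_j},\ y_j,\ z_{\varepsilon_j},\ \mu_j/e^T\mu_j\big).$$
They satisfy (3). By the first relation in (15), the functional $r$ at such a point equals $\rho^1_{\varepsilon_j}+\rho^2_{\varepsilon_j}/e^T\mu_j$. So (1) holds as well.

By (9) and (15), $\langle\bar r^2,y_j-\bar y\rangle=\varepsilon_j\langle\bar r^2,d\rangle$. Hence
$$\langle\rho^2_{\varepsilon_j},y_j\rangle=\langle\bar r^2,\bar y\rangle+\varepsilon_j\big[\langle\bar r^2,d\rangle+\langle\rho^2-\bar r^2,y_j\rangle\big].$$
The points are therefore feasible for (Mix SP) whenever
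$$\langle\bar r^2,d\rangle+\langle\rho^2-\bar r^2,y_j\rangle\ge0.\tag{16}$$
Their objective vectors are $H_j=J_{\varepsilon_j}(y_j)+S(x_{\varepsilon_j})$. By (12), (15) and the convexity of each $S_i$,
$$H_j-\bar H\leqq\varepsilon_jh(\zeta,d)+o(\varepsilon_j),\qquad h(\zeta,d):=\alpha(\zeta)+S(x)-S(\bar x)+Ad.\tag{17}$$

*Step 2: Each of (B₁) and (B₂) implies (B₀).* Suppose that (B₀) fails. Then there is $\xi\in(Q^2)^*$ with $\xi^T\bar y^2(t)<0$ on an open interval $I_0\subset I$. Consider the functions $\psi=(0,\chi\xi)$, where $\chi\ge0$ is continuous, nonzero and supported in $I_0$. They span an infinite dimensional subspace of $Y^\#$, so we may choose
$$\psi\notin\operatorname{span}\{A_1,\dots,A_p\}.\tag{18}$$
We have $\psi\geqq0$ and $\langle\psi,\bar y\rangle<0$.

Take the target $\zeta=(\bar x,\bar z,\bar r-\psi)$. If $\|d\|$ is small, then (16) holds for large $j$. For this target $J_\varepsilon=J_0$, so
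$$H_j-\bar H=\varepsilon_jAd+E(y_j).$$

Under (B₁), no element of $\Lambda$ is orthogonal to the subspace $A(Y)$. By Gordan's theorem there is $d$ with $Ad<0$, and we may scale it to be small. Then $H_j<\bar H$ for large $j$, contrary to efficiency.

Under (B₂), take $d=0$. Then $H_j-\bar H=E(y_j)\leqq0$ for large $j$. If $y_j=\bar y$, the first relation in (15) would read
$$\sum_i\mu_{j,i}A_i=\bar r^2-\varepsilon_j\psi,$$
which is impossible by (9) and (18). Thus $y_j\ne\bar y$, and $E(y_j)\ne0$ by (10). This again contradicts efficiency.

*Step 3: Choice of $\tau$.* We separate by means of an enlarged ordering cone, as in Henig [7]. If the solution is properly efficient with constant $M$, put $\theta=1/(pM)$. Otherwise put $\theta=0$. Let
$$U=\{h\in\mathbb R^p:h_i+\theta e^Th<0\text{ for all }i\}.$$
This is an open convex cone, and $U-\mathbb R^p_+\subset U$.

No feasible point has $H-\bar H\in U$. For $\theta=0$ this follows from efficiency. For $\theta>0$ and $h\in U$, adding the defining inequalities shows that the least component $h_i$ is negative. Every component then satisfies $h_l<-\theta e^Th\le|h_i|/M$. Proper efficiency excludes this for $h=H-\bar H$.

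Let $\Omega$ be the convex set of pairs $(\zeta,d)$ with $\rho^2=\bar r^2$ and $\langle\bar r^2,d\rangle\ge0$. These pairs satisfy (16). By (17), the set $Z=h(\Omega)+\mathbb R^p_+$ does not meet $U$. It is convex because the components of $h$ are convex, and it contains $h(\bar\zeta,0)=0$.

Hence some $\tau\ne0$ is nonnegative on $Z$ and nonpositive on $U$. By Farkas' lemma, $\tau=\sigma+\theta(e^T\sigma)e$ for some $\sigma\geqq0$. After scaling, $\tau\in\Lambda$. If $\theta>0$, then $\tau>0$.

In the inequality $\tau^Th(\zeta,d)\ge0$, vary one argument at a time from $(\bar\zeta,0)$. With derivatives taken at $(\bar x,\bar y)$, this gives
$$\sum_i\tau_i\big[\langle F^i_x,x-\bar x\rangle+S_i(x)-S_i(\bar x)\big]\ge0\qquad(x\in X_+),\tag{19}$$
$$\tau_i\langle z_i-\bar z_i,\bar y\rangle\le0\qquad(z_i\in\mathcal K_i),\tag{20}$$
$$\langle\rho^1-\bar r^1,\bar y\rangle\le0\qquad(\rho^1\leqq0),\tag{21}$$
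$$\tau^TAd\ge0\qquad(d\in Y,\ \langle\bar r^2,d\rangle\ge0).\tag{22}$$

*Step 4: Primal feasibility with weight $\tau$.* By (22), there is $\gamma\ge0$ with $\sum_i\tau_iA_i=\gamma\bar r^2$. This includes the case $\bar r^2=0$. Hence
$$\sum_i\tau_i(F^i_y-\bar z_i)=\bar r^1+\gamma\bar r^2 .$$
So $(\bar x,\bar y,\bar z,\tau)$ is feasible for (Mix SP)$_\tau$, with objective vector $\bar H$.

By (9), we also have $\sum_i(\tau_i-\gamma\bar\lambda_i)A_i=0$. Under the second hypothesis of (c), $\tau$ is therefore a multiple of $\bar\lambda$, and so equals $\bar\lambda$. This completes the proof of (c).

*Step 5: Dual feasibility.* Taking $\rho^1=0$ and $\rho^1=2\bar r^1$ in (21) gives
$$\langle\bar r^1,\bar y\rangle=0.\tag{23}$$
Next take $\rho^1=\bar r^1-(\chi\xi,0)$, with $\xi\in(Q^1)^*$ and $\chi\ge0$ continuous. This gives $\bar y^1(t)\in Q^1$ for all $t$. Together with (B₀), it shows that $\bar y\in Y_+$.

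Taking $x=0$ and $x=2\bar x$ in (19) gives
$$\sum_i\tau_i\big[\langle F^i_x,\bar x\rangle+S_i(\bar x)\big]=0.\tag{24}$$
For $\omega\in\mathcal C_1\times\dots\times\mathcal C_p$, put $q(\omega)=\sum_i\tau_i(F^i_x+\omega_i)$. By (19) and (24), $\max_\omega\langle q(\omega),x\rangle\ge0$ for every $x\in X_+$.

The function $\langle q(\omega),x\rangle$ is affine and weakly continuous in $\omega$ on a weakly compact convex set. It is linear and continuous in $x$ on a convex set. By the minimax theorem [17], the maximum over $\omega$ and the infimum over $x$ may be interchanged. So there is $\bar\omega$ with $\bar q:=q(\bar\omega)\geqq0$. By (24),
$$0\le\langle\bar q^1,\bar x\rangle+\langle\bar q^2,\bar x\rangle=\sum_i\tau_i\big[\langle\bar\omega_i,\bar x\rangle-S_i(\bar x)\big]\le0 .$$
Both pairings on the left are nonnegative, and every bracket is nonpositive. For indices with $\tau_i=0$, replace $\bar\omega_i$ by a maximizer of $\langle\cdot,\bar x\rangle$ on $\mathcal C_i$; this does not change $\bar q$. Then
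$$\langle\bar q^1,\bar x\rangle=\langle\bar q^2,\bar x\rangle=0,\qquad\langle\bar\omega_i,\bar x\rangle=S_i(\bar x)\quad(i=1,\dots,p).\tag{25}$$
This completes the proof of (a).

*Step 6: Objective values.* By (23) and (25),
$$\bar G^i-\bar H^i=\langle\bar z_i,\bar y\rangle-T_i(\bar y).\tag{26}$$
By (20), this is zero when $\tau_i>0$.

Assume (B₂), and suppose that $\langle z_i-\bar z_i,\bar y\rangle>0$ for some $i$ and some $z_i\in\mathcal K_i$. Take $d=0$ and the target obtained from $\bar\zeta$ by replacing $\bar z_i$ with $z_i$. The competitors are feasible by (16). For large $j$,
$$H^l_j-\bar H^l=E^l(y_j)\le0\quad(l\ne i),\qquad H^i_j-\bar H^i=E^i(y_j)-\varepsilon_j\langle z_i-\bar z_i,y_j\rangle<0 .$$
This contradicts efficiency. So (26) is zero for every $i$, and (b) is proved.

Finally, (b) gives $\tau^T\bar G=\tau^T\bar H$. Under the hypothesis of (d), part (a) and Theorem 1 show that $(\bar x,\bar y,\bar\omega,\tau)$ maximizes $\tau^TG$ in (Mix SD)$_\tau$. This proves (d). ∎

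**Corollary 1.** Let the $C^1$ kernels be convex in $(x,\dot x)$ and satisfy (K). For every properly efficient solution $(\bar x,\bar y,\bar z,\bar\lambda)$ of (Mix SP), there are $\tau\in\Lambda^+$ and $\bar\omega$ such that $(\bar x,\bar y,\bar\omega,\tau)$ is properly efficient for (Mix SD)$_\tau$ and has the same objective vector. For an efficient solution, the same holds with $\tau\in\Lambda$ and with weak efficiency in the dual.

**Proof:** Lemma 1(a) gives regularity. Condition (B₂) holds, and (H₁) holds for every weight vector. Apply Theorem 2. ∎

Put $\tilde k^i(t,y,\dot y,x,\dot x)=-k^i(t,x,\dot x,y,\dot y)$. The *transposed data* consist of these kernels, with $(P,C_i)$ and $(Q,K_i)$ exchanged.

**Theorem 3. (Converse Duality):** Let $(\bar u,\bar v,\bar\omega,\bar\lambda)$ be efficient for (Mix SD). Suppose that, for the transposed data, $(\bar v,\bar u,\bar\lambda)$ is regular and one of (B₀), (B₁), (B₂) holds at $(\bar v,\bar u,\bar\omega,\bar\lambda)$. Then the conclusions of Theorem 2 hold with the two problems exchanged.

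In particular, let each $k^i$ be convex in $(x,\dot x)$ and concave in $(y,\dot y)$, and let $\sum_ik^i$ be strictly convex in $(x,\dot x)$. Then every properly efficient solution of (Mix SD) yields $\tau\in\Lambda^+$ and $\bar z$ such that $(\bar u,\bar v,\bar z,\tau)$ is properly efficient for (Mix SP)$_\tau$, with the same objective vector.

**Proof:** In the primal problem for the transposed data, the point $(v,u,\omega,\lambda)$ has $r=-q$ and $H=-G$. That problem is therefore (Mix SD) written as a minimization. Apply Theorem 2 and Corollary 1. ∎

## 5. SELF DUALITY

The kernels are *skew symmetric* if $\tilde k^i=k^i$ for all $i$. Theorem 4 of [9] concerns points already known to solve both problems. Under (K), proper efficiency in the primal problem is enough.

**Theorem 4. (Self Duality):** Let $X=Y$ with the same splitting, let $P=Q$ and $C_i=K_i$, and let the kernels be skew symmetric. Then (Mix SP) is self dual. If (K) also holds, every properly efficient solution satisfies $\bar x=\bar y$ and $\bar H=0$.

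**Proof:** The data coincide with the transposed data, which gives self duality.

Under (K), skew symmetry makes each $k^i$ convex in $(x,\dot x)$. By Theorem 2 and (8), there is $\tau>0$ such that
$$\tau^T\Phi(\bar x,v)\le\tau^T\bar H\le\tau^T\Phi(x,\bar y)\qquad(x,v\in X_+).$$
Moreover $\bar y\in X_+$, and $\bar H=\Phi(\bar x,\bar y)$ by (20) and (23).

Since $\Phi(x,x)=0$, the choice $v=\bar x$, $x=\bar y$ gives $\tau^T\bar H=0$. Thus both $\bar x$ and $\bar y$ maximize the strictly concave functional $\tau^T\Phi(\bar x,\cdot)$ on $X_+$. Hence $\bar x=\bar y$ and $\bar H=\Phi(\bar x,\bar x)=0$. ∎

## 6. SPECIAL CASES

If the Mond-Weir block is absent, (B₀) is vacuous. Theorem 2 then applies at every regular efficient solution of the Wolfe type problem.

Now take the data (7) of [9]. For arcs vanishing at the end points, integration by parts turns the forms in (C₁) and (C₂) into the second variations of $\int_I\bar\lambda^Tf\,dt$ and $\int_I\bar\lambda^Tg\,dt$. With the strengthened Legendre condition, Lemma 1(b) gives regularity. The sign stated in (C₁) corresponds to $\kappa=-1$, while concavity corresponds to $\kappa=1$. Both signs are covered.

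Condition (C₃), in the form used in the proof in [9], says that the second blocks $A_1^2,\dots,A_p^2$ are linearly independent. This implies (B₁), and part (c) gives $\tau=\bar\lambda$. So the conclusion of [9, Theorem 2] is recovered.

By (9), condition (C₃) also forces $\bar r^2\ne0$. On the other hand, if $\bar y^2>0$ on $(a,b)$, then (1) and (2) force $\bar r^2=0$. Such solutions never satisfy (C₃), whereas they always satisfy (B₀).

**Remark 1.** In the setting of Lemma 1(b), suppose that $\bar x$ and $\bar y$ are $C^2$ and that $\bar z$ is continuous. Then it suffices to assume efficiency, or proper efficiency, among points of the same smoothness.

To see this, use only targets with $x\in C^2$ and with $z$ and $\rho$ continuous. By the first relation in (15), $\mu_j^Tk_{\dot y}$ is Lipschitz along the competitor. For large $j$, the Legendre condition then makes $\dot y_j$ continuous. Hence $\mu_j^Tk_{\dot y}$ is $C^1$ along the competitor, and $y_j\in C^2$ by the implicit function theorem. Inequalities (19) and (20) extend by density in $W^{1,1}$ and $L^1$, and the function $z_i$ in Step 6 can be taken continuous.

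In the following examples $n=m=1$, $P=Q=\mathbb R_+$ and $C_i=K_i=\{0\}$.

**Example 1. (The weights may have to change.)** Consider the Mond-Weir pair on $[0,1]$. Let $\phi(t)=t(1-t)$, let $\beta>1$, and put
$$k^1=\dot x^2-|\dot y-\dot\phi|^\beta,\qquad k^2=(\dot x-\dot\phi)^2-|\dot y-\dot\phi|^\beta .$$
Corollary 1 applies. Constraints (1) and (2) give $\langle r,\phi-y\rangle\le0$, so concavity forces $y=\phi$. For $0\le s\le1$, the arc $x=s\phi$ is the unique minimizer of $(1-s)H^1+sH^2$. Thus $(s\phi,\phi,0,\bar\lambda)$ is efficient for every $\bar\lambda\in\Lambda^+$, and it is properly efficient if $0<s<1$.

At $(s\phi,\phi)$ the dual expression is the constant $q=4(s-\tau_2)$. Hence (4) and (5) hold exactly for $\tau=(1-s,s)$. So one cannot in general keep $\tau=\bar\lambda$. The case $s=0$ shows that efficiency alone does not give $\tau>0$.

Here $A_1=A_2=0$. The second variation vanishes identically for $\beta=4$, and the kernels are not $C^2$ for $\beta=3/2$.

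**Example 2. (Regularity alone does not imply (B₀).)** In the same setting, let
$$k^1=(\dot y+\dot\phi)^2,\qquad k^2=-3k^1 .$$
The point with $\bar x=0$, $\bar y=-\phi$ and $\bar\lambda=(\frac12,\frac12)$ is feasible, and it is regular by Lemma 1(b). It is properly efficient because every objective vector is a multiple of $(1,-3)$. However, $\bar y\notin Y_+$.

**Example 3. ((R₂) cannot be omitted.)** Consider the Wolfe pair on $[-1,1]$ with $p=1$ and
$$k=\tfrac12\dot x^2+y\big((x-1)^2-t^2\big)-\tfrac12t^2y^2 .$$
The second variation $-\int_It^2\eta^2\,dt$ is negative definite, and (R₁) holds. The primal problem is to minimize $\frac12\int_I(\dot x^2+t^2y^2)\,dt$ subject to $x\ge0$ and $(x-1)^2\le t^2(1+y)$.

The last constraint forces $x(0)=1$. So $\bar x=1-|t|$, $\bar y=0$ is optimal, with $\bar H=1$. At this point $\langle q,\eta\rangle=2\eta(0)$, and therefore $\bar G=-1$.

**Example 4. (Strictness in (R₁) cannot be omitted.)** Consider the Wolfe pair on $[0,\pi]$ with $p=1$ and $k=\frac12(y^2-\dot y^2)$. By Wirtinger's inequality $F$ is concave, and (R₂) holds. Here $H=-F\ge0$. The arc $\bar y=-\sin t$ has $r=0$ and $H=0$. It is therefore optimal, but it does not belong to $Y_+$.

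## 7. NATURAL BOUNDARY VALUES

Drop the end conditions from $X$ and $Y$, and use the norm $\max\{|y(a)|,\|\dot y\|_\infty\}$. Allow the elements of $Y^\#$ an additional term $c^T\eta(a)$. For smooth data and orthants, (1) now consists of the Euler inequality together with the natural boundary conditions
$$\lambda^Tk_{\dot y}\big|_{t=a}\geqq0,\qquad\lambda^Tk_{\dot y}\big|_{t=b}\leqq0 .$$
These are one-sided, unlike the conditions in [9], and the pairings with $r$ and $q$ include the end point terms.

Theorems 1–4 and Corollary 1 hold for this pair, with their hypotheses read in the new spaces. Only the proof of Lemma 2 changes. Work in $W^{1,2}$, where weak convergence already gives $y_j(a)\to\bar y(a)$. Then vary the arc with its initial value fixed, and replace $\int_a^t$ by $-\int_t^b$. The boundary term in $\int_IN_j^Tw_j\,dt$ tends to zero by uniform convergence. There is no constraint on $\int_Iw\,dt$, so (14) holds with $c_j=0$.

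## 8. MULTIOBJECTIVE NONLINEAR PROGRAMMING

The static pair is given by (1)–(6) with $X=\mathbb R^n$, $Y=\mathbb R^m$, $F^i=k^i(x,y)$, $S_i=s(\cdot|C_i)$ and $T_i=s(\cdot|K_i)$. Regularity now means (R₁) alone, since Lemma 2 follows from compactness and uniqueness.

Under (B₀) or (B₁), Theorem 2 holds for the static pair with the same proof. The implication from (B₂) to (B₀), however, used the infinite dimension of $Y$ in (18). It fails in the static case, and so does Corollary 1.

**Example 5.** Take the static Mond-Weir pair with $m=1$, $Q=\mathbb R_+$, no support terms, and
$$k^1=-(y+1)^2,\qquad k^2=-(y+3)^2 .$$
Here $r=-2(y+\lambda_1+3\lambda_2)$, so the feasible values of $y$ form the interval $(-3,0]$. The point $\bar y=-\frac52$ is feasible with $\bar\lambda=(\frac14,\frac34)$, and $\bar H=(-\frac94,-\frac14)$. For feasible $y=\bar y+s$,
$$H-\bar H=\big(s(3-s),\,-s(1+s)\big),$$
and both $3-s$ and $1+s$ lie in $[\frac12,\frac72]$. Hence the point is properly efficient, with $M=7$.

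Every dual feasible point has $v\ge0$, so its second objective is at most $-9$. No dual feasible point, with any weight vector, attains $\bar H$, although both kernels are strictly concave quadratics.

## REFERENCES

[1] Bector, C. R., and Husain, I., "Duality for multiobjective variational problems", *J. Math. Anal. Appl.*, 166 (1992) 214-229.

[2] Dantzig, G. B., Eisenberg, E., and Cottle, R. W., "Symmetric dual nonlinear programs", *Pacific J. Math.*, 15 (1965) 809-812.

[3] Debnath, I. P., Gupta, S. K., and Ahmad, I., "A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs", *Opsearch*, 53 (2016) 151-156.

[4] Dorn, W. S., "A symmetric dual theorem for quadratic programs", *J. Oper. Res. Soc. Japan*, 2 (1960) 93-97.

[5] Geoffrion, A. M., "Proper efficiency and the theory of vector maximization", *J. Math. Anal. Appl.*, 22 (1968) 618-630.

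[6] Gulati, T. R., Husain, I., and Ahmed, A., "Symmetric duality for multiobjective variational problems", *J. Math. Anal. Appl.*, 210 (1997) 22-38.

[7] Henig, M. I., "Proper efficiency with respect to cones", *J. Optim. Theory Appl.*, 36 (1982) 387-407.

[8] Hestenes, M. R., "Applications of the theory of quadratic forms in Hilbert space to the calculus of variations", *Pacific J. Math.*, 1 (1951) 525-581.

[9] Husain, I., and Mattoo, R. G., "Mixed type symmetric and self duality for multiobjective variational problems with support functions", *Yugoslav J. Oper. Res.*, 23 (2013) 387-417.

[10] Kumar, R., Mishra, V. N., and Dubey, R., "Non-differentiable second-order symmetric multiobjective fractional variational programming with cones constraints", *RAIRO Oper. Res.*, 58 (2024) 4553-4574.

[11] Mangasarian, O. L., and Ponstein, J., "Minmax and duality in nonlinear programming", *J. Math. Anal. Appl.*, 11 (1965) 504-518.

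[12] "Mixed type symmetric duality for multiobjective variational problems with cone constraints", *Int. Trans. Oper. Res.*, 21 (2014) 291-310.

[13] Mond, B., and Hanson, M. A., "Symmetric duality for variational problems", *J. Math. Anal. Appl.*, 23 (1968) 161-172.

[14] Mond, B., and Weir, T., "Generalized concavity and duality", in: S. Schaible and W. T. Ziemba (Eds.), *Generalized Concavity in Optimization and Economics*, Academic Press, New York, 1981.

[15] Rockafellar, R. T., "A general correspondence between dual minimax problems and convex programs", *Pacific J. Math.*, 25 (1968) 597-611.

[16] Sachdev, G., Verma, K., and Gulati, T. R., "Second-order symmetric duality in multiobjective variational problems", *Yugoslav J. Oper. Res.*, 29 (2019) 295-308.

[17] Sion, M., "On general minimax theorems", *Pacific J. Math.*, 8 (1958) 171-176.

[18] Stoer, J., "Duality in nonlinear programming and the minimax theorem", *Numer. Math.*, 5 (1963) 371-379.
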